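# Accelerated Gossip with Nonnegative Weights on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated gossip subtracts a past iterate at each step, so its output need not be a convex combination of its inputs. Its scaling limit on lattices, the fundamental solution of the Euler–Poisson–Darboux (EPD) equation, is nevertheless a probability density. We ask when the weights of the algorithm itself are nonnegative, for synchronous gossip with a symmetric, finitely supported, translation-invariant filter.

If the filter has $N\ge2$ nonzero entries, the Gegenbauer iteration with damping at least $(N-2)/t$ has nonnegative weights at every step. For uniform filters this threshold is exact. On the nearest-neighbour grid $\mathbb Z^d$, some Jacobi iteration with the ideal damping $(d+1)/t$ has nonnegative weights if and only if $d\le3$. For $d\ge4$, each of them develops negative weights of size at least $cn^{-d+(d-3)/6}$ after $n$ rounds, much larger than the height $n^{-d}$ of the limit. General polynomial algorithms avoid this obstruction: on every connected lattice, we construct one that has nonnegative weights, converges to the EPD solution and matches its sup norm.

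## 1. Introduction

In the gossip problem, the nodes of a network estimate the mean of their values by communicating with their neighbours. In simple gossip [BGPS06], each node repeatedly takes a local average. After $n$ rounds it holds a convex combination of the initial values. Probability vectors therefore remain probability vectors, covariance matrices remain positive semidefinite, and no estimate leaves the range of the data. The drawback is that, on a lattice, the average extends only to a distance of order $\sqrt n$.

The Jacobi polynomial iteration of Berthier, Bach and Gaillard [BBG20] extends it to a distance of order $n$. Berthier and Li [BL22] proved that, on symmetric aperiodic lattices, this iteration converges to the fundamental solution of the EPD equation

$$\partial_{tt}u+\frac{2\alpha+1}{t}\,\partial_tu=\nabla_y\cdot(Q\nabla_yu) \tag{1}$$

with $\alpha=d/2$. Here $Q$ is the covariance of the local average. That solution is the uniform probability density on an ellipsoid of radius $t$, so the accelerated algorithm resembles a plain average over a large region.

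Is it an average? Its recursion has a coefficient close to $-1$. The convergence in [BL22] holds for signed measures and, after filtering, in $\ell^2$, and neither mode controls the sign of an individual weight. We call an algorithm *positive* if all its weights are nonnegative after every round, and we study how much acceleration positivity allows. To our knowledge, this question has not been considered for these iterations.

**Contributions.** Throughout, the averaging filter $\omega$ is symmetric, finitely supported and translation-invariant.

We first show that enough damping makes acceleration positive (Theorem 1). If $\omega$ has $N\ge2$ nonzero entries, the iteration

$$x_1=\omega*x_0,\qquad x_{n+1}=\frac{2n+2\alpha+1}{n+2\alpha+1}\,\omega*x_n-\frac{n}{n+2\alpha+1}\,x_{n-1} \tag{2}$$

is positive when $2\alpha+1\ge N-2$. For uniform filters, this condition is necessary. On the grid it reads $2\alpha+1\ge2(d-1)$, whereas the fundamental solution of (1) is a probability density as soon as $2\alpha+1>d-1$. The grid thus needs twice the damping of the continuum.

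We then find a critical dimension on the grid (Theorem 2). The iteration of [BBG20] is positive exactly when $d\le2$. For $d=3$, changing its second Jacobi parameter restores positivity and preserves the limit. For $d\ge4$, no value of that parameter does so, since for all large $n$

$$\min_v x_n(v)\le-c\,n^{-d+(d-3)/6}.$$

In these dimensions the iteration also fails to decay like $n^{-d}$ in sup norm, which is one of the properties that motivate (1) in [BL22].

Finally, we show that the uniform average can be reached positively on every connected lattice, if general polynomials in $\omega$ are allowed (Theorem 3). The resulting algorithm has the ideal sup norm, including the constant. On bipartite lattices, negative weights cannot improve its leading $\ell^2$ error. We also give an application to finite abelian Cayley graphs (Corollary 1).

**Structure of the paper.** Section 2 defines the algorithms. Section 3 explains the mechanisms informally and discusses related work and open problems. Section 4 states the results, and the appendices prove them.

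**Notation.** The vector $\mathbf 1_v$ is the indicator of $v$, and $e_1,\dots,e_d$ is the canonical basis. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $\ell^p$ norm. We set $\hat x(\xi)=\sum_vx(v)e^{i\langle\xi,v\rangle}$, with the same sign convention on $\mathbb R^d$. The Chebyshev polynomials are $T_k(\cos\theta)=\cos k\theta$. Constants $c,C>0$ do not depend on $n$ and may change between lines.

## 2. Setting

**Lattices.** A *filter* is a finitely supported probability vector $\omega$ on $\mathbb Z^d$ with $\omega(-v)=\omega(v)$. We write $N=|\operatorname{Supp}\omega|$ and assume $N\ge2$. The lattice is *connected* if the support generates $\mathbb Z^d$, and *bipartite* if $\hat\omega$ takes the value $-1$. The *grid* is

$$\omega=\frac1{2d}\sum_{i=1}^d(\mathbf 1_{e_i}+\mathbf 1_{-e_i}),\qquad \hat\omega(\xi)=\frac1d\sum_{i=1}^d\cos\xi_i .$$

It is connected and bipartite, with $N=2d$. On a connected lattice, $Q=\sum_v\omega(v)vv^\top$ is invertible. We then set

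$$|y|_Q=\langle y,Q^{-1}y\rangle^{1/2},\qquad|\xi|_*=\langle\xi,Q\xi\rangle^{1/2},\qquad\mathcal E=\{y:|y|_Q\le1\},$$

and write $|\mathcal E|$ for the volume of $\mathcal E$.

**Polynomial gossip.** A *polynomial gossip algorithm* is a sequence of real polynomials $P_n$ with $\deg P_n\le n$ and $P_n(1)=1$. Its weights are $x_n=P_n(\omega)$, where powers are convolution powers and $\omega^{*0}=\mathbf 1_0$. Its output on initial values $z$ is $x_n*z$, which the nodes can compute in $n$ rounds. These definitions, and that of a filter, make sense on any discrete abelian group.

For $\alpha,\beta>-1$, let $\pi_n^{(\alpha,\beta)}=P_n^{(\alpha,\beta)}/P_n^{(\alpha,\beta)}(1)$ be the normalized Jacobi polynomial. The *$(\alpha,\beta)$-iteration* is $x_n=\pi_n^{(\alpha,\beta)}(\omega)$. It obeys a second-order recursion that discretizes (1). The iteration of [BBG20] is the case $(d/2,0)$, and the Gegenbauer iteration (2) is the case $(\alpha,\alpha)$.

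**The EPD solution.** For $\alpha>d/2-1$, the fundamental solution of (1) is $t^{-d}f_\alpha(y/t)$, where $f_\alpha$ is the probability density proportional to $(1-|y|_Q^2)^{\alpha-d/2}$ inside $\mathcal E$ and zero outside. Its Fourier transform is

$$\hat f_\alpha(\xi)=j_\alpha(|\xi|_*),\qquad j_\alpha(z)=\Gamma(\alpha+1)(2/z)^\alpha J_\alpha(z); \tag{3}$$

see [BL22, Propositions 1 and 2]. We reserve $u$ for the case $\alpha=d/2$, in which $u(t,\cdot)$ is uniform on $t\mathcal E$.

**Goal.** An algorithm is *positive* if $x_n(v)\ge0$ for all $n$ and $v$. Equivalently, its outputs always lie in the convex hull of its inputs. We look for positive algorithms with $x_n$ close to $u(n,\cdot)$.

## 3. Heuristics and Discussion

No proof relies on this section.

### 3.1. Frequencies as points on a sphere

A vector is nonnegative exactly when its Fourier transform is positive definite. On the grid,

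$$\hat\omega(\xi-\xi')=\frac1d\sum_i(\cos\xi_i\cos\xi_i'+\sin\xi_i\sin\xi_i')$$

is the inner product of two unit vectors of $\mathbb R^{2d}$. Any function of the inner product that is positive definite on the sphere $S^{2d-1}$ therefore gives nonnegative weights. By Schoenberg's theorem [Sch42], these functions are generated by the Gegenbauer polynomials with $\alpha=d-3/2$. Since the frequencies fill only a $d$-dimensional torus in the sphere, one might expect this argument to lose something. Theorem 1 shows that it gives the exact threshold.

### 3.2. A wave packet that the EPD equation does not see

Write $\hat\omega(\xi)=\cos\theta(\xi)$. When $\alpha=d/2$, the mode $\xi$ oscillates like $n^{-(d+1)/2}e^{\pm in\theta(\xi)}$. Equation (1) describes only small $\xi$.

On the grid, the Hessian of $\theta$ vanishes at $\xi_*=(\pi/2,\dots,\pi/2)$. The modes near $\xi_*$ therefore travel together, in a packet of width $n^{1/3}$ and height $n^{-(d+1)/2-d/3}$. This packet oscillates in sign, and it is much higher than $n^{-d}$ exactly when $d>3$. The condition $d/2\ge d-3/2$ from Section 3.1 fails in the same dimensions.

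### 3.3. Related work

On the grid $\mathbb Z$, positivity means that a Jacobi polynomial has nonnegative cosine coefficients, which is a classical subject [Ask75]. The case $d=2$, $\alpha=1/2$ of (2) is known in another form: its weights are, up to normalization, the nonnegative creation rates of Aztec diamond tilings [CEP96]. A different discretized wave equation led to the positivity problem of Friedrichs and Lewy, solved by Szegő and generalized by Scott and Sokal [SS14].

The closest work in numerical analysis concerns the Legendre and Gegenbauer super-time-stepping schemes for the heat equation [MBA14, SSMA21]. Tan, Aslam and Bertozzi [TAB25] prove their monotonicity for constant coefficients in one space dimension. At the maximal time step, the first-order schemes are (2) with $\alpha=0$ and $\alpha=1$. Theorem 1 shows that on the grid they are monotone for all stage numbers exactly when $d=1$ and $d\le2$ respectively, and it provides a monotone replacement in every dimension.

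Lifted Markov chains [CLP99, DHN00] also accelerate averaging with nonnegative weights. They route mass along chosen directions, whereas polynomial gossip uses only the local average $\omega*x$.

We borrow several techniques. Restricting the spherical addition formula to a subset of the sphere is the method of Delsarte, Goethals and Seidel [DGS77]. Smooth sums of Chebyshev polynomials are used in Bauerschmidt's finite range decomposition [Bau13]. Lemma 2 adapts the exponential weights of Davies [Dav93].

### 3.4. Open problems

Our obstruction for $d\ge4$ covers the Jacobi family. We do not know whether some other second-order iteration on the grid is positive and converges to $u$. All our proofs also use translation invariance. It is natural to ask whether positive polynomial gossip can average over distances of order $n$ on percolation clusters.

## 4. Rigorous results

### 4.1. The damping threshold

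**Theorem 1 (Positivity threshold).** *Let $\omega$ be a filter on a discrete abelian group, and let $\alpha,\beta>-1$.*

1. *The $(\alpha,\beta)$-iteration is positive if there is an integer $k\ge0$ with*
$$\frac{N-3}2\le\beta+k\le\alpha .$$
2. *If $\omega$ is uniform on its support, iteration (2) is positive if and only if $\alpha\ge(N-3)/2$.*
3. *On the grid, if $\alpha<d-3/2$, the weights of (2) satisfy $x_{dk+2}(k,\dots,k)<0$ for every integer $k\ge0$.*

The proof, in Appendix B, writes each weight at the threshold as a sum of squares. Part 3 shows that, below the threshold, negative weights occur at arbitrarily late times.

**Remark 1 (The triangular lattice).** The two-dimensional simulations of [BL22] use the uniform filter on $\{\pm e_1,\pm e_2,\pm(e_1+e_2)\}$. Since $\pi_2^{(1,0)}(\lambda)=(5\lambda^2+2\lambda-1)/6$, the iteration of [BBG20] has $x_2(0)=-1/36$ there.

It becomes positive when the spectrum $[-1/2,1]$ is stretched to $[-1,1]$:

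$$\pi_n^{(1,0)}\big(\tfrac43\omega-\tfrac13\mathbf 1_0\big)\ge0\qquad\text{for all }n.$$

Indeed, the unit vectors $z(\xi)=(1,e^{i\xi_1},e^{-i\xi_2})/\sqrt3$ satisfy $2|\langle z(\xi),z(\xi')\rangle|^2-1=\frac43\hat\omega(\xi-\xi')-\frac13$. The kernels $\pi_n^{(1,0)}(2|\langle z,z'\rangle|^2-1)$ are the spherical functions of the complex projective plane, so they are positive definite [Gan67]. Bochner's theorem gives the claim.

### 4.2. Jacobi iterations and the critical dimension

**Theorem 2 (Critical dimension).** *Consider the $(d/2,\beta)$-iteration on the grid $\mathbb Z^d$.*

1. *If $(d,\beta)$ is $(1,0)$, $(2,0)$ or $(3,1/2)$, the iteration is positive and*
$$\sum_v\big(x_n(v)-u(n,v)\big)^2=o(n^{-d}).$$
2. *If $(d,\beta)=(3,0)$, then $x_3(0)=-1/560$.*
3. *If $d\ge4$ and $\beta>-1$, there is $c>0$ such that, for all large $n$,*
$$\min_vx_n(v)\le-c\,n^{-d+(d-3)/6}.$$

The proof is in Appendix C. The grid is periodic, so the convergence in part 1 is not covered by [BL22]. It holds because the choice $\beta<\alpha$ damps the eigenvalue $-1$.

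### 4.3. Positive gossip with the EPD limit in every dimension

**Theorem 3 (Positive local limits).** *Let $\omega$ be a filter defining a connected lattice on $\mathbb Z^d$.*

1. *Let $f$ be a continuous probability density on $\mathbb R^d$ that depends only on $|y|_Q$ and vanishes outside $\mathcal E$. There is a positive polynomial gossip algorithm with*
$$\sup_v\big|n^dx_n(v)-f(v/n)\big|\to0.$$
2. *There is a positive polynomial gossip algorithm with*
$$\sum_v|x_n(v)-u(n,v)|\to0,\qquad\max_vx_n(v)\sim\sum_vx_n(v)^2\sim\frac1{|\mathcal E|\,n^d}.$$
3. *If the lattice is bipartite, every polynomial gossip algorithm, positive or not, satisfies*
$$\liminf_{n\to\infty}\,n^d\sum_vx_n(v)^2\ge\frac1{|\mathcal E|}.$$

The $\ell^2$ constant in part 2 is the one obtained for the Jacobi polynomial iteration in [BL22, Corollary 1]. Part 2 also gives $\|x_n-u(n,\cdot)\|_2^2=o(n^{-d})$, with no sinc filter and no aperiodicity assumption.

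The construction, in Appendix D, adds three polynomials. The first has the desired profile but may have small negative weights. The second corrects these inside the ellipsoid, and the third corrects them in the exponentially small tail. Both corrections come from Theorem 1.

### 4.4. Application: the cost of positivity on finite abelian Cayley graphs

For a filter on a finite abelian group, let $1-\gamma$ be the second largest eigenvalue of $z\mapsto\omega*z$. Write $\bar z$ for the constant vector with the same mean as $z$.

**Corollary 1.** *Assume $\gamma>0$. There is a polynomial $P$ of degree at most $4\sqrt{N/\gamma}$ such that $P(1)=1$, $P(\omega)\ge0$ and*

$$\|P(\omega)*z-\bar z\|_2\le\tfrac12\|z-\bar z\|_2\qquad\text{for all }z.$$

*For the grid filter on $(\mathbb Z/M\mathbb Z)^d$, with any $M\ge3$ and $d\ge1$, every polynomial with these three properties has degree at least $\frac14\sqrt{N/\gamma}$.*

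Chebyshev acceleration halves the error in $O(1/\sqrt\gamma)$ rounds with signed weights. Positivity thus multiplies this bound by a factor of order $\sqrt N$, which is unavoidable on tori. One can also force positivity by running Chebyshev acceleration until all weights are nearly equal, but that argument costs a factor logarithmic in the number of nodes. The corollary is proved in Appendix E.

## Appendix A. Jacobi polynomials

The two propositions below collect classical results.

**Proposition 1 (Identities).**

1. *Let $N\ge2$ and $\alpha_0=(N-3)/2$. Let $Y_1,\dots,Y_{D_n}$ be a real orthonormal basis of the spherical harmonics of degree $n$ on $S^{N-1}$, for the uniform probability measure. For $z,z'\in S^{N-1}$,*
$$\pi_n^{(\alpha_0,\alpha_0)}(\langle z,z'\rangle)=\frac1{D_n}\sum_jY_j(z)Y_j(z').$$
2. *If $\alpha'\ge\alpha\ge-1/2$, then $\pi_n^{(\alpha',\alpha')}$ is a convex combination of the $\pi_k^{(\alpha,\alpha)}$, $k\le n$. If also $\beta\ge-1/2$, then $\pi_n^{(\alpha',\beta)}$ is a convex combination of the $\pi_k^{(\alpha,\beta)}$, $k\le n$.*
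3. *If $\alpha,\beta>-1$ and $n\ge1$, then $\pi_n^{(\alpha,\beta)}$ is a convex combination of $\pi_n^{(\alpha,\beta+1)}$ and $\pi_{n-1}^{(\alpha,\beta+1)}$.*

These are the addition formula [AAR99, Section 9.6], the connection formulas [AAR99, Section 7.1], and the contiguous relation [DLMF, 18.9.5].

**Proposition 2 (Asymptotics).** *Fix $\alpha,\beta>-1$.*

1. *As $n\to\infty$, $\pi_n^{(\alpha,\beta)}(\cos(z/n))\to j_\alpha(z)$, locally uniformly in $z$.*
2. *For $n\ge1$ and $0\le\theta\le\pi/2$,*
$$|\pi_n^{(\alpha,\beta)}(\cos\theta)|\le C(1+n\theta)^{-\alpha-1/2},\qquad|\pi_n^{(\alpha,\beta)}(-\cos\theta)|\le Cn^{\beta-\alpha}(1+n\theta)^{-\beta-1/2}.$$
3. *There is a continuous function $A:(0,\pi)\to\mathbb C\setminus\{0\}$ such that, locally uniformly on $(0,\pi)$,*
$$n^{\alpha+1/2}\pi_n^{(\alpha,\beta)}(\cos\theta)=A(\theta)e^{in\theta}+\overline{A(\theta)}e^{-in\theta}+o(1).$$

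These are Theorems 8.1.1, 7.32.2 and 8.21.8 of [Sze75], combined with $P_n^{(\alpha,\beta)}(1)=\binom{n+\alpha}n$ and $P_n^{(\alpha,\beta)}(-\lambda)=(-1)^nP_n^{(\beta,\alpha)}(\lambda)$.

We apply them with $\theta(\xi)=\arccos\hat\omega(\xi)$, using $\widehat{P(\omega)}=P(\hat\omega)$. On a connected lattice, $\hat\omega=1$ only on $2\pi\mathbb Z^d$, and $1-\hat\omega(\xi)\sim|\xi|_*^2/2$ at the origin. Hence

$$\theta(\xi)\ge c\|\xi\|\ \text{ on }[-\pi,\pi]^d,\qquad n\theta(\zeta/n)\to|\zeta|_*\ \text{ for each }\zeta\in\mathbb R^d. \tag{4}$$

## Appendix B. Proof of Theorem 1

**Part 1.** Let $S=\operatorname{Supp}\omega$ and

$$V=\{z\in\mathbb C^S:z_{-v}=\overline{z_v}\text{ for all }v\in S\}.$$

This is a real vector space of dimension $N$, on which the Hermitian product is real. For a character $\chi$ of the group, set $\Phi(\chi)=(\sqrt{\omega(v)}\,\chi(v))_{v\in S}$. This is a unit vector of $V$, and

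$$\langle\Phi(\chi),\Phi(\chi')\rangle=\sum_v\omega(v)\chi(v)\overline{\chi'(v)}=\hat\omega(\chi\overline{\chi'}).$$

Let $d\chi$ be the Haar probability measure on the dual group. Fourier inversion and Proposition 1.1 give

$$\begin{aligned}\pi_n^{(\alpha_0,\alpha_0)}(\omega)(v)&=\iint\pi_n^{(\alpha_0,\alpha_0)}\big(\hat\omega(\chi\overline{\chi'})\big)\,\overline{\chi(v)}\chi'(v)\,d\chi\,d\chi'\\&=\frac1{D_n}\sum_j\left|\int Y_j(\Phi(\chi))\,\overline{\chi(v)}\,d\chi\right|^2\ \ge0.\end{aligned}$$

Proposition 1.2 transfers positivity from $(\alpha_0,\alpha_0)$ to $(\beta+k,\beta+k)$, and then to $(\alpha,\beta+k)$. Applying Proposition 1.3 $k$ times transfers it to $(\alpha,\beta)$.

**Part 2.** Sufficiency is part 1 with $k=0$. For necessity, (2) gives

$$\pi_2^{(\alpha,\alpha)}(\lambda)=\frac{(2\alpha+3)\lambda^2-1}{2\alpha+2}.$$

A uniform filter has $\omega^{*2}(0)=1/N$, so $x_2(0)\ge0$ forces $2\alpha+3\ge N$.

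**Part 3.** Let $n=dk+2$ and $v=(k,\dots,k)$. Up to a positive factor [Sze75, (4.7.31)],

$$\pi_n^{(\alpha,\alpha)}(\lambda)=\lambda^n-\frac{n(n-1)}{4(n+\alpha-1/2)}\lambda^{n-2}+\cdots.$$

The omitted powers do not contribute at $v$, which is at graph distance $n-2$ from the origin. There are $(n-2)!/k!^d$ paths of length $n-2$ from $0$ to $v$. A path of length $n$ has exactly one backward step, so there are $d\,n!/(k!^{d-1}(k+1)!)$ of them. Therefore

$$\frac{\omega^{*n}(v)}{\omega^{*(n-2)}(v)}=\frac{n(n-1)}{4d(k+1)}=\frac{n(n-1)}{4(n+d-2)}.$$

It follows that $x_n(v)$ has the sign of $\alpha-d+3/2$. ∎

## Appendix C. Proof of Theorem 2

In this appendix, $\pi_n=\pi_n^{(d/2,\beta)}$.

### C.1. Dimensions at most three

**Part 1.** Positivity follows from Theorem 1, with $k=0$ for $d=1$ and $k=1$ for $d=2,3$.

By (3), (4) and Proposition 2.1, $\hat x_n(\zeta/n)\to\hat u(1,\zeta)$ for every $\zeta$. Since $x_n$ is a probability vector, Lévy's continuity theorem gives

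$$\sum_{v\in n\mathcal E}x_n(v)\to1. \tag{5}$$

We next compute $\|x_n\|_2^2$ by Plancherel's formula, as in [BL22]. On the region $\{\hat\omega\ge0\}$ of $[-\pi,\pi]^d$, substitute $\xi=\zeta/n$. By (4) and Proposition 2.2, the integrand is at most $C(1+\|\zeta\|)^{-d-1}$. Dominated convergence yields

$$\frac{n^d}{(2\pi)^d}\int_{\{\hat\omega\ge0\}}\hat x_n^2\ \longrightarrow\ \frac1{(2\pi)^d}\int_{\mathbb R^d}\hat u(1,\zeta)^2\,d\zeta=\frac1{|\mathcal E|}.$$

Translation by $(\pi,\dots,\pi)$ changes the sign of $\hat\omega$. The second bound of Proposition 2.2 therefore gives

$$\int_{\{\hat\omega<0\}}\hat x_n^2\le Cn^{2\beta-d}\int_{[-\pi,\pi]^d}(1+n\|\xi\|)^{-2\beta-1}d\xi=O(n^{-d-1}\log n),$$

because $2\beta+1\le d$ in all three cases.

Thus $n^d\|x_n\|_2^2\to1/|\mathcal E|$. The quantity $n^d\sum_vx_n(v)u(n,v)$ has the same limit by (5), and so does $n^d\sum_vu(n,v)^2$ by counting lattice points. Expanding the square proves the convergence.

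**Part 2.** With $t=(1-\lambda)/2$,

$$\pi_3^{(3/2,0)}(\lambda)={}_2F_1\big(-3,\tfrac{11}2;\tfrac52;t\big)=1-\tfrac{33}5t+\tfrac{429}{35}t^2-\tfrac{143}{21}t^3 .$$

On $\mathbb Z^3$ we have $\omega(0)=\omega^{*3}(0)=0$ and $\omega^{*2}(0)=1/6$. The first three powers of $(\mathbf 1_0-\omega)/2$ thus take the values $1/2$, $7/24$ and $3/16$ at the origin. Hence

$$x_3(0)=1-\tfrac{33}{10}+\tfrac{143}{40}-\tfrac{143}{112}=-\tfrac1{560}.$$

### C.2. Dimensions at least four

We place a nonnegative window on the packet of Section 3.2. We then show that the oscillation of $x_n$ in this window is much larger than its total mass there.

**The window.** Let $g=g_0*g_0$, where $g_0$ is a smooth even probability density supported in $\{\|\zeta\|\le1/2\}$. Then $\hat g$ is a nonnegative Schwartz function. Set $y_n=(n/d,\dots,n/d)$ and $L=L_0n^{1/3}$, where $L_0$ is a large constant. Define

$$\Sigma_n(\xi)=\sum_vx_n(v)\,\hat g\Big(\frac{v-y_n}L\Big)e^{i\langle\xi,v\rangle}=\int g(\zeta)\,e^{-i\langle\zeta,y_n\rangle/L}\,\pi_n\big(\hat\omega(\xi+\zeta/L)\big)\,d\zeta .$$

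Let $m_n=\max(0,-\min_vx_n(v))$. Then $|x_n|\le x_n+2m_n$, and the window has total mass $O(L^d)$. Consequently, for every $\xi$,

$$|\Sigma_n(\xi)|\le\Sigma_n(0)+CL^dm_n. \tag{6}$$

**The oscillation is large.** At $\xi_*=(\pi/2,\dots,\pi/2)$,

$$\theta(\xi_*+\eta)=\frac\pi2+\arcsin\Big(\frac1d\sum_i\sin\eta_i\Big)=\frac\pi2+\frac1d\sum_i\eta_i+O(\|\eta\|^3).$$

For $\|\zeta\|\le1$ we can therefore write

$$n\theta(\xi_*+\zeta/L)=\frac{n\pi}2+\frac{\langle\zeta,y_n\rangle}L+\rho_n(\zeta),\qquad|\rho_n|\le CL_0^{-3},$$

with $C$ depending only on $d$. Fix $L_0$ so that $|\rho_n|\le1/4$. With $A_0=A(\pi/2)$, Proposition 2.3 gives

$$n^{(d+1)/2}\Sigma_n(\xi_*)=A_0i^n\int g\,e^{i\rho_n}\,d\zeta+\overline{A_0}\,i^{-n}\int g\,e^{-2i\langle\zeta,y_n\rangle/L}e^{-i\rho_n}\,d\zeta+o(1).$$

The first integral has modulus at least $3/4$. The second has modulus at most $\hat g(2y_n/L)+1/4=1/4+o(1)$. For large $n$, then,

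$$|\Sigma_n(\xi_*)|\ge c\,n^{-(d+1)/2}. \tag{7}$$

**The mass is small.** In the integral for $\Sigma_n(0)$, substitute $\zeta_i=2L\arcsin(r\sigma_i)$, with $0\le r\le1/L$ and $\sigma\in S^{d-1}$. This covers the support of $g$, and $\hat\omega(\zeta/L)=1-2r^2/d$. We obtain

$$\Sigma_n(0)=L^d\int_0^{1/L}r^{d-1}\,\pi_n\Big(1-\frac{2r^2}d\Big)\int_{S^{d-1}}a_{r,L}(\sigma)\,e^{-inr\psi_r(\sigma)}\,d\sigma\,dr,$$

where

$$\psi_r(\sigma)=\frac2d\sum_i\frac{\arcsin(r\sigma_i)}r,\qquad a_{r,L}(\sigma)=g(\zeta)\prod_i\frac2{\sqrt{1-r^2\sigma_i^2}}.$$

Since $Lr\le1$, the amplitudes $a_{r,L}$ are uniformly bounded in every $C^k(S^{d-1})$ for large $n$. The phase is smooth in $(r,\sigma)$ up to $r=0$. There it is a nonzero linear function on the sphere, whose two critical points are nondegenerate. Stationary phase with parameters [Hör90, Theorems 7.7.1 and 7.7.6] bounds the inner integral by $C(1+nr)^{-(d-1)/2}$, uniformly for small $r$.

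Proposition 2.2 bounds the polynomial factor by $C(1+nr)^{-(d+1)/2}$. Hence

$$|\Sigma_n(0)|\le CL^d\int_0^1r^{d-1}(1+nr)^{-d}\,dr\le Cn^{-2d/3}\log n. \tag{8}$$

**Conclusion.** For $d\ge4$ we have $2d/3>(d+1)/2$, so (8) is negligible compared with (7). Taking $\xi=\xi_*$ in (6) gives

$$m_n\ge c\,n^{-(d+1)/2-d/3}=c\,n^{-d+(d-3)/6}.\qquad∎$$

## Appendix D. Proof of Theorem 3

### D.1. A uniform local limit

**Lemma 1.** *Let $f$ be a continuous probability density with $\hat f(\zeta)=\Psi(|\zeta|_*)$. Let $R_n$ be polynomials such that $R_n(\cos(z/n))\to\Psi(z)$ locally uniformly on $[0,\infty)$, and $|R_n(\cos\theta)|\le C(1+n\theta)^{-d-1}$ on $[0,\pi]$. Then*

$$\sup_v|n^dR_n(\omega)(v)-f(v/n)|\to0.$$

*Proof.* By (4) and dominated convergence, the function $R_n(\hat\omega(\zeta/n))$, restricted to $[-n\pi,n\pi]^d$, converges to $\hat f$ in $L^1(\mathbb R^d)$. Its inverse Fourier transform therefore converges uniformly to $f$. At the point $v/n$, this inverse transform equals $n^dR_n(\omega)(v)$. ∎

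Fix an integer $a\ge\max(d+1,N)$ and set $B_n=\pi_n^{(a,0)}$. By Theorem 1 with $k=a$, we have $B_n(\omega)\ge0$. By Proposition 2 and (3), Lemma 1 applies and gives

$$\sup_v|n^dB_n(\omega)(v)-f_a(v/n)|\to0. \tag{9}$$

### D.2. Dominating the tails

For $h,y\in\mathbb R^d$ and $t>0$, define

$$\Lambda(h)=\operatorname{arccosh}\sum_w\omega(w)\cosh\langle h,w\rangle,\qquad I_t(y)=\sup_h\big(\langle h,y\rangle-t\Lambda(h)\big)\in[0,\infty].$$

Let $\varrho=\max\{|w|_Q:w\in\operatorname{Supp}\omega\}$.

**Lemma 2.** *Let $0<r<s$.*

1. *If $0\le k\le rn$, then $|T_k(\omega)(v)|\le e^{-nI_r(v/n)}$ for all $v$.*
2. *There is $\kappa_0>0$ such that $I_r(y)\ge\kappa_0$ whenever $|y|_Q\ge s$.*
3. *There is $\kappa>0$ such that $I_s(y)+3\kappa\le I_r(y)$ whenever $s\le|y|_Q\le\varrho$.*

*Proof.* (1) The number $e^{\langle h,v\rangle}T_k(\omega)(v)$ is a Fourier coefficient of $\xi\mapsto T_k(z(\xi))$, where, by symmetry of $\omega$,

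$$z(\xi)=\sum_w\omega(w)\cosh\big(\langle h,w\rangle+i\langle\xi,w\rangle\big).$$

The function $F(z)=(|z-1|+|z+1|)/2$ is convex on $\mathbb C$ and satisfies $F(\cosh\tau)=\cosh(\operatorname{Re}\tau)$. Jensen's inequality gives $F(z(\xi))\le\cosh\Lambda(h)$. Thus $z(\xi)=\cosh\tau$ with $|\operatorname{Re}\tau|\le\Lambda(h)$, and

$$|T_k(z(\xi))|=|\cosh k\tau|\le e^{k\Lambda(h)}.$$

It follows that $|T_k(\omega)(v)|\le e^{rn\Lambda(h)-\langle h,v\rangle}$. We optimize over $h$.

(2) We have $\Lambda(h)\sim|h|_*$ as $h\to0$. The vector $h=\epsilon Q^{-1}y/|y|_Q$ satisfies $|h|_*=\epsilon$ and $\langle h,y\rangle\ge\epsilon s$. For a small fixed $\epsilon$, it gives $I_r(y)\ge\epsilon(s-r)/2$.

(3) Since $\cosh\Lambda(h)\ge1+|h|_*^2/2$, there is $\delta>0$ such that $\Lambda(h)<\delta$ implies $\varrho|h|_*\le\kappa_0/2$. For these $h$,

$$\langle h,y\rangle-s\Lambda(h)\le\kappa_0/2\le I_r(y)-\kappa_0/2.$$

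For all other $h$, the left side is at most $I_r(y)-(s-r)\delta$. Take $3\kappa=\min(\kappa_0/2,(s-r)\delta)$. ∎

The next lemma shows that one positive polynomial dominates the tails of all Chebyshev polynomials of slightly smaller degree.

**Lemma 3.** *Let $0<r<s<1$, and let $\kappa$ be as in Lemma 2. For all large $n$, there is a polynomial $G_n$ of degree at most $n$ with $G_n(1)=1$, $G_n(\omega)\ge0$, and*

$$|T_k(\omega)(v)|\le e^{-\kappa n}G_n(\omega)(v)\qquad\text{whenever }0\le k\le rn\text{ and }|v|_Q\ge sn.$$

*Proof.* **A positive step with large exponential moments.** Apply Theorem 1 to the grid $\mathbb Z$. It shows that $B_\ell(\cosh t)$ is a nonnegative combination of the functions $e^{jt}$, $|j|\le\ell$. The leading coefficient of $P_\ell^{(a,0)}$ is $2^{-\ell}\binom{2\ell+a}\ell$, so the coefficient of $e^{\ell t}$ is

$$4^{-\ell}\binom{2\ell+a}{\ell}\Big/\binom{\ell+a}\ell=e^{-o(\ell)}.$$

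We can therefore fix $\ell\ge1$ such that $B_\ell(\cosh t)\ge e^{\ell t-\kappa\ell}$ for all $t\ge0$. The probability vector $\mu=B_\ell(\omega)$ then satisfies

$$\sum_w\mu(w)e^{\langle h,w\rangle}=B_\ell(\cosh\Lambda(h))\ge e^{\ell\Lambda(h)-\kappa\ell}.$$

Let $J$ be the Legendre transform of $h\mapsto\log\sum_w\mu(w)e^{\langle h,w\rangle}$. For every integer $m$ with $sn\le m\ell\le n$, the last inequality gives

$$mJ(v/m)\le nI_s(v/n)+\kappa n. \tag{10}$$

**A pointwise lower bound for its convolution powers.** The value $J(y)$ is the minimum of the relative entropy $\mathrm{KL}(q\|\mu)$ over probability vectors $q$ on $\operatorname{Supp}\mu$ with mean $y$. Indeed, this minimum is convex and lower semicontinuous in $y$, and by the Gibbs variational principle its Legendre transform is $h\mapsto\log\sum_w\mu(w)e^{\langle h,w\rangle}$.

Suppose $J(v/m)<\infty$, and let $q$ be a minimizer. Choose integers $m_w\ge0$ with sum $m$ and $|m_w-mq(w)|\le1$. The point $v'=\sum_wm_ww$ satisfies

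$$\|v-v'\|\le D:=\sum_{w\in\operatorname{Supp}\mu}\|w\|.$$

Put $q'(w)=m_w/m$. By [DZ98, Lemma 2.1.9], $m$ independent samples of $\mu$ have empirical law $q'$ with probability at least $(m+1)^{-|\operatorname{Supp}\mu|}e^{-m\mathrm{KL}(q'\|\mu)}$. As $\mathrm{KL}(\cdot\|\mu)$ is uniformly continuous on the simplex,

$$\mu^{*m}(v')\ge e^{-mJ(v/m)-o(m)}, \tag{11}$$

where the error term is uniform in $v$.

**Conclusion.** By connectedness, we can fix $K$ such that $((\mathbf 1_0+\omega)/2)^{*K}$ is strictly positive at every lattice point of norm at most $D$. Set

$$m=\lfloor(n-K)/\ell\rfloor,\qquad G_n(\lambda)=\Big(\frac{1+\lambda}2\Big)^KB_\ell(\lambda)^m.$$

Then $\deg G_n\le n$, $G_n(1)=1$ and $G_n(\omega)\ge0$. Moreover $sn\le m\ell\le n$ for large $n$.

Let $k\le rn$ and $|v|_Q\ge sn$. We may assume $T_k(\omega)(v)\ne0$. Then $|v|_Q\le\varrho n$, and $I_r(v/n)$ is finite by Lemma 2.1. By Lemma 2.3 and (10), $J(v/m)$ is finite too. Using (11), we get for large $n$, uniformly in $k$ and $v$,

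$$G_n(\omega)(v)\ge c\,\mu^{*m}(v')\ge e^{-nI_r(v/n)+2\kappa n-o(n)}\ge e^{\kappa n}|T_k(\omega)(v)|.\qquad∎$$

### D.3. The construction

**Part 1.** Suppose first that $f$ is smooth and supported in $r\mathcal E$, with $r<1$. If $Y$ has density $f$, then $Q^{-1/2}Y$ is rotation-invariant. Let $\varphi$ be the density of its first coordinate. It is smooth, even and supported in $[-r,r]$, and $\hat f(\zeta)=\hat\varphi(|\zeta|_*)$. Define

$$S_n=\frac{\sum_{k\in\mathbb Z}\varphi(k/n)\,T_{|k|}}{\sum_{k\in\mathbb Z}\varphi(k/n)}.$$

This is a convex combination of the $T_k$ with $k\le rn$. By Poisson summation,

$$S_n(\cos\theta)=\frac{\sum_j\hat\varphi(n\theta+2\pi nj)}{\sum_j\hat\varphi(2\pi nj)}.$$

Since $\hat\varphi$ is a Schwartz function with $\hat\varphi(0)=1$, Lemma 1 applies. Thus $n^dS_n(\omega)(v)=f(v/n)+o(1)$, uniformly in $v$.

Fix $s\in(r,1)$ and $\varepsilon>0$. With $G_n$ from Lemma 3, set

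$$P_n=\frac{S_n+\varepsilon B_n+e^{-\kappa n}G_n}{1+\varepsilon+e^{-\kappa n}}.$$

Then $\deg P_n\le n$ and $P_n(1)=1$. Recall that $B_n(\omega)$ and $G_n(\omega)$ are nonnegative everywhere. For large $n$, so is $P_n(\omega)$:

- If $|v|_Q\le sn$, then (9) gives $n^d(S_n+\varepsilon B_n)(\omega)(v)\ge\varepsilon\min_{s\mathcal E}f_a-o(1)>0$.
- If $|v|_Q\ge sn$, then Lemma 3 gives $|S_n(\omega)(v)|\le e^{-\kappa n}G_n(\omega)(v)$.

For the finitely many remaining $n$, we use $\lambda^n$ instead. Since $0\le G_n(\omega)\le1$, this positive algorithm has the uniform limit $(f+\varepsilon f_a)/(1+\varepsilon)$.

Every density in the statement is a uniform limit of densities of this form: contract it slightly, mollify it with a function of $|y|_Q$, and let $\varepsilon\to0$. A diagonal choice proves part 1.

**Part 2.** For each $\varepsilon>0$, there is a density as in part 1 that is bounded by $(1+\varepsilon)/|\mathcal E|$. Also, $x_n$ has only $O(n^d)$ nonzero entries. Part 1 and another diagonal choice therefore give a positive algorithm with

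$$\max_vx_n(v)\le\frac{1+o(1)}{|\mathcal E|n^d},\qquad\sum_{v\notin n\mathcal E}x_n(v)\to0.$$

These bounds imply $\sum_v(x_n(v)-u(n,v))_+\to0$. Since $\sum_vu(n,v)\to1=\sum_vx_n(v)$, the $\ell^1$ convergence follows. Finally, the Cauchy–Schwarz inequality on $n\mathcal E\cap\mathbb Z^d$ gives

$$\frac{1-o(1)}{|\mathcal E|n^d}\le\sum_vx_n(v)^2\le\max_vx_n(v).$$

**Part 3.** It suffices to consider those $n$ for which $\|x_n\|_2\le1$. On a bipartite lattice the range of $\hat\omega$ is $[-1,1]$, so

$$\max_{[-1,1]}|P_n|\le\|x_n\|_1\le Cn^{d/2}.$$

The Chebyshev coefficients of $P_n$ are therefore $O(n^{d/2})$. Fix $s>1$. The first two parts of Lemma 2, with $r=1$, show that $x_n$ is uniformly exponentially small outside $sn\mathcal E$. As it has $O(n^d)$ nonzero entries, $\sum_{v\in sn\mathcal E}x_n(v)\to1$. The Cauchy–Schwarz inequality gives $\liminf n^d\|x_n\|_2^2\ge1/(s^d|\mathcal E|)$, and we let $s\downarrow1$. ∎

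## Appendix E. Proof of Corollary 1

**Upper bound.** Put $\nu=(N-1)/2$, $p_n=\pi_n^{(N/2-1,N/2-1)}$ and $q_n=\pi_n^{(N/2,N/2)}$. Theorem 1 gives $q_n(\omega)\ge0$. For $n\ge1$,

$$(n+\nu)(p_{n+1}+p_{n-1}-2\lambda p_n)=\nu(p_{n-1}-p_{n+1}),\qquad p_{n-1}-p_{n+1}=\frac{2(n+\nu)}{N}(1-\lambda^2)q_{n-1}.$$

The first identity is (2). In the second, the left side vanishes at $\pm1$ and is orthogonal to polynomials of degree less than $n-1$ for the weight $(1-\lambda^2)^{N/2-1}$. It is thus a multiple of $(1-\lambda^2)q_{n-1}$, and the constant follows from $p_n'(1)=n(n+2\nu)/N$.

The energy $E_n=p_n^2-2\lambda p_np_{n-1}+p_{n-1}^2$ is nonnegative on $[-1,1]$, and $E_1=1-\lambda^2$. The two identities give

$$E_n-E_{n+1}=(p_{n-1}-p_{n+1})(p_{n+1}+p_{n-1}-2\lambda p_n)=\frac{4\nu(n+\nu)}{N^2}(1-\lambda^2)^2q_{n-1}^2 .$$

Summing over $n$, we obtain on $[-1,1]$

$$(1-\lambda^2)\sum_{n=1}^m(n+\nu)q_{n-1}(\lambda)^2\le\frac{N^2}{4\nu}\le N. \tag{12}$$

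Let $m=\lceil\sqrt{2N/\gamma}\,\rceil$ and

$$P(\lambda)=\frac{1+\lambda}2\cdot\frac{\sum_{n=1}^m(n+\nu)q_{n-1}(\lambda)^2}{\sum_{n=1}^m(n+\nu)}.$$

Then $P(1)=1$, and $P(\omega)\ge0$ because convolutions of nonnegative vectors are nonnegative. The sum in the denominator is at least $m^2/2$. By (12), we have $0\le P\le N/(m^2\gamma)\le1/2$ on $[-1,1-\gamma]$, which proves the contraction. Since $\gamma\le2\le N$, the degree is

$$2m-1\le2\sqrt{2N/\gamma}+1\le4\sqrt{N/\gamma}.$$

**Lower bound.** On the torus, $N=2d$ and $\gamma=\frac2d\sin^2(\pi/M)$, so $\sqrt{N/\gamma}=d/\sin(\pi/M)$. Let $P$ have degree $n$ and the three stated properties. Then $x=P(\omega)$ is a probability vector, and each point of its support has a representative $v\in\mathbb Z^d$ with $\sum_j|v_j|\le n$.

Apply the contraction to the $d$ characters $v\mapsto e^{2\pi iv_j/M}$. This gives

$$\frac d2\le\sum_{j=1}^d\Big|\sum_vx(v)\big(1-e^{2\pi iv_j/M}\big)\Big|\le2\sin(\pi/M)\sum_vx(v)\sum_j|v_j|\le2n\sin(\pi/M).$$

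Hence $n\ge\frac14\sqrt{N/\gamma}$. ∎
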